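# EXACT ERROR EXPONENTS FOR TESTING A GAUSSIAN RANDOM WALK AGAINST SMALL NONLINEAR DRIFTS

Claude

*Autonomous unpublished manuscript*

This paper asks how small the size and the type II error of a nonparametric unit root test can be made together. The null model is a random walk with standard normal errors. The alternatives add a drift which, on every unit interval, obeys a Sobolev bound of integer order $s$, has $L^2$ norm between $\rho$ and $K\rho$, and has mean close to zero. As $\rho\to0$, we find the limiting minimax risk at the detection boundary $\rho\asymp T^{-3s/(8s+2)}$ and the exact trade-off between the two error exponents beyond it. There the smallest sum of errors is $\exp\{-(a^*+o(1))T/n\}$, where $n$ is an explicit multiple of $\rho^{-(8s+2)/(3s)}$ and $a^*\approx2.19$ is the free energy constant of self-repellent Brownian motion. A blocked kernel test tuned to the class attains this value. Without the condition on the mean, the exponent has the same order and a strictly smaller constant.

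**1. Introduction.** Unit root tests in the tradition of Dickey and Fuller (1979) are directed at linear alternatives. Gao, King, Lu and Tjøstheim (2009) treat instead the model

$$X_t=X_{t-1}+\Delta(X_{t-1})+u_t,\qquad t=1,\dots,T,\quad X_0=0,\tag{1.1}$$

with $\Delta$ unknown. They test $H_0:\Delta=0$ by a kernel quadratic form in residuals, whose null variance is of order $T^{3/2}h$ at bandwidth $h$. Their simulations show a trade-off between size and power, and they leave the optimal bandwidth open. In nonlinear cointegrating regression, Wang and Phillips (2012) prove that such a form has a mixed normal limit whose variance is a self-intersection local time. They also prove consistency against local alternatives of fixed shape. Neither paper bounds the performance of competing tests.

Sharp bounds are available for other sampling schemes. Ermakov (1990) and Ingster and Suslina (2003) treat Gaussian white noise, Ermakov (2024) studies small error probabilities in that model, and Brutsche and Rohde (2022) treat ergodic diffusions. For repeated trajectories from one of two specified potentials, Cocco and Monasson (2007) express the error exponent through a killed random walk.

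We ask for the best trade-off between size and power in (1.1). The self-intersection local time suggests an answer of a different kind. A walk learns about a rapidly varying drift only by returning to places it has visited. Tests should therefore fail mainly on rare paths that seldom return, and these are the paths of a self-repellent polymer. We have not found this connection in the testing literature.

For Gaussian errors and the classes of drifts in Assumption 2.1, we obtain the following.

(i) At the detection boundary we find the limiting minimax risk, with an optimal kernel and bandwidth. Studentizing the optimal statistic strictly lowers its worst-case power.

(ii) Beyond the boundary we find the whole curve of optimal error exponents in terms of the free energy of the Edwards polymer model. The sample size may grow arbitrarily fast relative to $1/\rho$.

(iii) Results (i) and (ii) concern locally centered drifts. Without centering, the exponent for the sum of errors falls strictly, but by at most one half.

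The weights of our kernel and the use of random signs come from Ermakov and Ingster. The polymer asymptotics are due to van der Hofstad, den Hollander and König (1997, 2003a), and cutting a weakly interacting walk into Brownian pieces is the method of their (2003b). The Edwards model also arises by averaging over random charges in Caravenna et al. (2016).

Section 2 treats the boundary and Section 3 the exponents. Section 4 gives two examples and Section 5 concludes. The supporting lemmas are proved in the Appendix.

**2. Kernel test at the detection boundary.** Call $I_j=[j,j+1)$, $j\in\mathbb Z$, the *cells*. Write $\|\cdot\|_I$ for the norm of $L^2(I)$ and $W^s$ for the $L^2$ Sobolev space of order $s$. Fix an integer $s\ge1$ and constants $L>0$ and $K>1$. For $\rho>0$ put

$$h=\Big(\frac{\rho^2}{(4s+1)L^2}\Big)^{1/(2s)},\quad \kappa=\frac{\pi(2s+1)}{2s}\rho^2h,\quad \beta=\frac{2\pi(2s+1)}{4s+1}\rho^4h,\quad n=\Big(\frac{16}\beta\Big)^{2/3}.\tag{2.1}$$

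Unless stated otherwise, limits are taken as $\rho\to0$, with $T=T(\rho)$.

ASSUMPTION 2.1. (i) The $u_t$ are independent $N(0,1)$ variables.

(ii) The class $\mathcal D$ consists of the functions $\Delta$ that belong to $W^s$ on each cell and satisfy
$$\rho\le\|\Delta\|_{I_j}\le K\rho,\qquad \|\Delta^{(s)}\|_{I_j}\le L\qquad\text{for all }j.$$

(iii) The subclass $\mathcal D_0$ satisfies in addition $|\int_{I_j}\Delta|\le\eta$ for all $j$, where $\eta=\eta(\rho)\ge0$ and $\eta\sqrt n\to0$.

REMARK 2.1. Jumps at the integers are allowed. Our lower bounds use drifts that are locally in $W^s$ on the whole line, so the minimax results also hold if this is required. Taking $\eta=\rho^2$ admits stationary alternatives; see Example 4.2.

For a test $\Psi$ and a class $\mathcal C$, define
$$\alpha(\Psi)=E_0\Psi,\qquad \gamma(\Psi,\mathcal C)=\sup_{\Delta\in\mathcal C}E_\Delta(1-\Psi),\qquad \mathcal R_T(\mathcal C)=\inf_\Psi\{\alpha(\Psi)+\gamma(\Psi,\mathcal C)\}.$$

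Let $(e_k)$ be an orthonormal basis of $L^2(0,1)$ with $\int e_k^{(s)}f^{(s)}=\nu_k\int e_kf$ for all $f\in W^s(0,1)$, where $\nu_1\le\nu_2\le\cdots$. Define the kernel

$$v_k=\kappa(1-h^{2s}\nu_k)_+,\qquad \Gamma(x,y)=\sum_kv_ke_k(x-j)e_k(y-j)\quad(x,y\in I_j),\tag{2.2}$$

with $\Gamma(x,y)=0$ for points in different cells. Let $\xi_t=X_t-X_{t-1}$. Given $X_0,\dots,X_{N+1}$, let $N_j$ count the points $X_1,\dots,X_N$ in $I_j$, and put

$$M=\sum_{1\le r<t\le N}\xi_{r+1}\Gamma(X_r,X_t)\xi_{t+1},\qquad Q=\frac\beta2\sum_jN_j^2,\qquad S=M-\frac Q2.\tag{2.3}$$

Thus $M$ is the quadratic form of Gao et al. (2009), computed with kernel $\Gamma$ and with the null residuals in place of their Nadaraya–Watson residuals. The quantity $Q$ serves as its variance estimator.

Let $B$ be a standard Brownian motion with local time $\mathcal L(t,x)$, and let $\mathcal N$ be an independent $N(0,1)$ variable. Set
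$$\mathcal H_\tau=\int\mathcal L(\tau,x)^2\,dx,\qquad \Sigma_\tau=\sqrt{8\mathcal H_\tau}\,\mathcal N-4\mathcal H_\tau.$$
We write $\varphi$, $\Phi$ and $z_\alpha$ for the standard normal density, distribution function and upper $\alpha$ quantile.

THEOREM 2.1. *Let Assumption 2.1 hold, let $T/n\to\tau\in(0,\infty)$ and take $N=T-1$.*

(i) *We have $\mathcal R_T(\mathcal D_0)\to2E\Phi(-\sqrt{2\mathcal H_\tau})$, and the test $1\{S>0\}$ attains this limit.*

(ii) *Let $P(\Sigma_\tau>c)=\alpha\in(0,1)$. The test $1\{S>c\}$ has limiting size $\alpha$, and its maximal type II error over $\mathcal D_0$ tends to $\gamma_\alpha=P(\Sigma_\tau+8\mathcal H_\tau\le c)$. Any tests with $\limsup\alpha(\Psi)\le\alpha$ have $\liminf\gamma(\Psi,\mathcal D_0)\ge\gamma_\alpha$.*

(iii) *The test $1\{M/\sqrt Q>z_\alpha\}$ has limiting size $\alpha$. Its maximal type II error over $\mathcal D_0$ tends to $E\Phi(z_\alpha-\sqrt{8\mathcal H_\tau})>\gamma_\alpha$.*

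PROOF. Let $M^0$ be $M$ with $\xi$ replaced by $u$. Lemmas A.2–A.4 give, along any sequence in $\mathcal D_0\cup\{0\}$,

$$(M^0,Q)\to_D(\sqrt{8\mathcal H_\tau}\,\mathcal N,\,8\mathcal H_\tau),\qquad M\ge M^0+Q+o_P(1)\ \text{ if }\Delta\in\mathcal D_0.\tag{2.4}$$

This proves the statements about size and the upper bounds on type II errors.

Lemma A.7(i) gives a prior on $\mathcal D_0$ whose averaged likelihood ratio $\Lambda_T$ satisfies, for every $c$ and all tests,
$$e^c\alpha(\Psi)+\gamma(\Psi,\mathcal D_0)\ge E_0\min(e^c,\Lambda_T)\ge E\min(e^c,e^{\Sigma_\tau})-o(1).$$
The last expectation equals $e^cP(\Sigma_\tau>c)+P(\Sigma_\tau+8\mathcal H_\tau\le c)$. This proves (ii), and $c=0$ gives (i).

For (iii), put $\Delta=\rho e_k(\cdot-j)$ on $I_j$, where $k$ is the largest index with $\nu_k\le L^2/\rho^2$. Then $\Delta\in\mathcal D_0$ and $v_k\rho^2\sim\beta$. By Lemma A.4, equality holds in (2.4), which gives the stated limit. Since $\mathcal H_\tau$ is unbounded, the regions $\{\mathcal N>z_\alpha\}$ and $\{\Sigma_\tau>c\}$ differ with positive probability. Uniqueness in the Neyman–Pearson lemma, for the density $e^{\Sigma_\tau}$, gives the strict inequality. □

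**3. Blocking scheme and error exponents.** The Edwards model weights a Brownian path by $e^{-q\mathcal H_\tau}$. Van der Hofstad, den Hollander and König (1997) prove that

$$\lim_{\tau\to\infty}\tau^{-1}\log Ee^{-q\mathcal H_\tau}=-a^*q^{2/3},\qquad q>0.\tag{3.1}$$

Here $a^*\approx2.19$ is the value of $a$ at which the largest eigenvalue of $f\mapsto2xf''+2f'+(ax-x^2)f$ on $L^2[0,\infty)$ vanishes. For $0<\lambda<1$ put
$$q_\lambda=4\lambda(1-\lambda),\qquad F(\lambda)=a^*q_\lambda^{2/3},\qquad c_\lambda=-F'(\lambda),$$
$$r(\lambda)=F(\lambda)+\lambda c_\lambda=\tfrac43a^*q_\lambda^{-1/3}\lambda(1+\lambda).$$
The function $r$ increases strictly from $0$ to $\infty$. Also $r(1/2)=a^*$ and $r(1-\lambda)=r(\lambda)-c_\lambda$.

A weak limit such as (2.4) does not control exponentially small probabilities. We obtain that control by combining bounded scores.

*Blocking scheme*: choose $\tau>0$, $A>1$ and a threshold $c$.

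- Put $N=\lfloor\tau n\rfloor$ and form $m=\lfloor T/(N+1)\rfloor$ consecutive blocks of $N+1$ steps. Compute $S$ from (2.3) in each block.
- With time counted from the start of the block, let $\Omega_A$ be the event that $\max_{t\le N}|X_t-X_0|\le A\sqrt n$ and $\max_jN_j\le A\sqrt n$.
- On $\Omega_A$, let $S^*$ be $S$ truncated to $[-\log A,\log A]$. Otherwise let $S^*=\log A$.
- Reject $H_0$ if the sum of the $m$ scores $S^*$ exceeds $cT/n$.

THEOREM 3.1. *Let Assumption 2.1 hold, let $T/n\to\infty$ and fix $0<\lambda<1$.*

(i) *With $c=c_\lambda$ and suitable slowly increasing $\tau$ and $A$, the blocked test satisfies*
$$\alpha(\Psi)\le e^{-(r(\lambda)-o(1))T/n},\qquad \gamma(\Psi,\mathcal D_0)\le e^{-(r(1-\lambda)-o(1))T/n}.$$

(ii) *For each $\delta>0$ and all small $\rho$, every test satisfies*
$$\alpha(\Psi)\ge e^{-(r(\lambda)+\delta)T/n}\quad\text{or}\quad\gamma(\Psi,\mathcal D_0)\ge e^{-(r(1-\lambda)+\delta)T/n}.$$

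*In particular,*
$$-\frac1T\log\mathcal R_T(\mathcal D_0)\sim\frac{a^*}n=a^*\Big(\frac{\pi(2s+1)}{8(4s+1)^{1+1/(2s)}L^{1/s}}\Big)^{2/3}\rho^{(8s+2)/(3s)}.\tag{3.2}$$

THEOREM 3.2. *Let Assumption 2.1 hold and let $T/n\to\infty$. Then*
$$\frac{a^*}2\le\liminf\Big(-\frac nT\log\mathcal R_T(\mathcal D)\Big)\le\limsup\Big(-\frac nT\log\mathcal R_T(\mathcal D)\Big)<a^*.$$

The minimax risk decreases with $T$. Hence the three theorems show that, for either class, it tends to zero exactly when $\rho T^{3s/(8s+2)}\to\infty$.

The typical size of $\mathcal H_\tau$ is $\tau^{3/2}$, so a calculation based on the null variance would suggest an exponent of order $(T/n)^{3/2}$. The true order is $T/n$. The lower bound comes from paths that travel in one direction at a speed of order $n^{-1/2}$. Adding a constant of that order to the drift makes such paths more likely under the alternative, and so makes the alternative harder to detect. This is the source of the strict inequality in Theorem 3.2.

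PROOF OF THEOREM 3.1. By construction,
$$e^{\lambda S^*}\le A1_{\Omega_A^c}+A^{-\lambda}+\min(A,e^{\lambda S}),\qquad e^{-(1-\lambda)S^*}\le A^{\lambda-1}+1_{\Omega_A}\min(A,e^{-(1-\lambda)S}).\tag{3.3}$$
Conditioning on $\mathcal H_\tau$ gives
$$Ee^{\lambda\Sigma_\tau}=Ee^{-(1-\lambda)(\Sigma_\tau+8\mathcal H_\tau)}=Ee^{-q_\lambda\mathcal H_\tau}.$$
Fix $\tau$ and $A$. Both (2.4) and Lemma A.2(ii) hold uniformly in the starting point and the drift. Therefore $E_0e^{\lambda S^*}$ and $\sup_{\mathcal D_0}E_\Delta e^{-(1-\lambda)S^*}$ are bounded, for every starting point, by
$$\vartheta=Ee^{-q_\lambda\mathcal H_\tau}+\delta_A+o(1),$$
where $\delta_A\to0$ as $A\to\infty$. The Markov property and Markov's inequality give
$$\alpha(\Psi)\le e^{-\lambda c_\lambda T/n}\vartheta^m,\qquad\gamma(\Psi,\mathcal D_0)\le e^{(1-\lambda)c_\lambda T/n}\vartheta^m,\qquad m\sim T/(\tau n).$$
Take logarithms, divide by $T/n$, and let $\rho\to0$, then $A\to\infty$, then $\tau\to\infty$. Part (i) follows from (3.1) and a diagonal choice of $\tau$ and $A$. Part (ii) is Lemma A.7(ii) with $\mu=0$. Taking $\lambda=1/2$ gives (3.2). □

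PROOF OF THEOREM 3.2. For $\Delta\in\mathcal D$, Lemmas A.3 and A.4 give $S\ge M^0+\frac12\langle M^0\rangle+o_P(1)$ on $\Omega_A$, where $\langle M^0\rangle$ is the predictable quadratic variation. Since $E\exp(-M^0/2-\langle M^0\rangle/8)=1$, (3.3) gives
$$E_\Delta e^{-S^*/2}\le1+A^{-1/2}+o(1)$$
uniformly. Repeat the preceding proof with $\lambda=1/2$ and threshold $c=-a^*$. Both errors are then at most $e^{-(a^*/2-o(1))T/n}$.

Next apply Lemma A.7(ii) with $\mu=b_\lambda=q_\lambda^{1/3}/(2a^*)$. The upper limit in the theorem is at most $\max\{r(\lambda),\,r(1-\lambda)-b_\lambda^2/2\}$. This is less than $a^*$ when $\lambda$ is slightly below $1/2$. □

**4. Examples.** The first example makes the test explicit. The second gives a stationary alternative covered by the theorems.

EXAMPLE 4.1. For $s=1$ the $e_k$ form the cosine basis. Poisson summation gives, for $x$ and $y$ in the same cell,
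$$\Gamma(x,y)=\frac\kappa h\sum_{i\in\mathbb Z}\Big[K_*\Big(\frac{x-y+2i}h\Big)+K_*\Big(\frac{x+y+2i}h\Big)\Big],\qquad K_*(x)=\frac{2(\sin x-x\cos x)}{\pi x^3}.$$
This is an ordinary kernel, reflected at the ends of the cell, with bandwidth $h=\rho/(\sqrt5L)$. The right side of (3.2) is about $0.49L^{-2/3}\rho^{10/3}$. At the detection boundary $h\asymp T^{-3/10}$, which is the endpoint of the range $T^{3/10}h\to0$ assumed by Gao et al. (2009).

EXAMPLE 4.2. Let $\eta=\rho^2$, $k=\lceil\log(1/\rho)\rceil$ and
$$\Delta(x)=\sqrt2\rho\cos(2\pi kx)-\rho^2\operatorname{sgn}(x).$$
Then $\Delta\in\mathcal D_0$ for small $\rho$. From the state $y$, the process $Y_t=X_t+\Delta(X_t)$ has mean increment $-\rho^2(2\Phi(y)-1)+O(\rho e^{-2\pi^2k^2})$. Foster's criterion, applied to $Y_t^2$, shows that the chain is positive recurrent.

If $T/n\to\tau$, its rescaled path converges to Brownian motion by Lemma A.2(ii). The Dickey–Fuller test thus has limiting power equal to its size. The test in Theorem 2.1(i) has arbitrarily small limiting errors when $\tau$ is large.

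**5. Conclusion and extensions.** For small, locally centered drifts, the optimal error exponents in (1.1) are determined by the Edwards model. The energy of that model is, up to a constant factor, the limit of the variance estimator of the kernel statistic.

Our proofs use Gaussian errors of known variance and the upper bound $K\rho$, and our tests depend on $(s,L,\rho)$. We have not removed these restrictions. The exact constant for the uncentered class $\mathcal D$ also remains open.

## APPENDIX

We write $\|\cdot\|_p$ for the norm of $L^p(P)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Put $\varepsilon=\rho^2\sqrt n\asymp(\rho^2/h)^{1/3}$, which is of the order of a positive power of $\rho$. By (2.1),

$$\kappa\rho^2\asymp\beta\asymp n^{-3/2},\qquad\kappa n^{3/4}\asymp h^{1/2},\qquad\kappa\rho n^{9/8}\asymp h^{1/4},\qquad h\sqrt n\asymp\varepsilon^{-2}.\tag{A.1}$$

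Call (2.2) the *test kernel*. The *prior kernel* is defined in the same way with two changes. The eigenproblem is posed on $\mathcal V=\{f\in W_0^s(0,1):\int f=0\}$, and the weights are computed from $((1+\sqrt h)\rho,(1-\sqrt h)L)$ in place of $(\rho,L)$. The symbols $h,\kappa,\beta,n$ keep the meaning (2.1).

For either kernel let
$$\psi(x)=\big(\sqrt{v_k}\,e_k(x-j)1_{I_j}(x)\big)_{j,k},$$
so that $\Gamma(x,y)=\psi(x)\cdot\psi(y)$. We also use $\Gamma$ for the integral operator. Its norm is at most $C\kappa$, and $|\int f\psi|^2\le C\kappa\int f^2$.

LEMMA A.1. *Each kernel has $O(1/h)$ nonzero weights and satisfies*
$$\sum_kv_k^2\sim\beta,\qquad|\psi(x)|^2\le C\rho^2,\qquad\int\Gamma(x,y)^2dy\le Cn^{-3/2}.\tag{A.2}$$
*For small $\rho$, the prior kernel has $\rho^2\le\sum v_k\sim\rho^2$ and $\sum\nu_kv_k\le L^2$. Also $\sup_{\Delta\in\mathcal D}\sup_x|\Delta(x)|\to0$.*

PROOF. The periodic Sobolev space lies between $\mathcal V$ and $W^s(0,1)$, with finite codimensions. Its eigenvalues are $(2\pi k)^{2s}$, $k\in\mathbb Z$. The min–max principle therefore gives $\nu_k^{1/(2s)}=\pi k+O(1)$ for both kernels. By Riemann summation, $\sum v_k$, $\sum\nu_kv_k$ and $\sum v_k^2$ equal $\rho^2$, $L^2$ and $\beta$ up to factors $1+O(h)$. For the prior kernel these values are computed from the perturbed parameters, which gives the two inequalities.

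Sobolev's inequality on intervals of length $h$ gives
$$\sup_{I_0}f^2\le C\big(h^{-1}\|f\|_{I_0}^2+h^{2s-1}\|f^{(s)}\|_{I_0}^2\big).$$
Applied to the span of the $e_k$ with $v_k>0$, it gives $\sum_{v_k>0}e_k(x)^2\le C/h$, and hence (A.2). Applied to $\Delta$, it gives $\Delta^2\le C\rho^2/h\to0$. □

Lemmas A.2–A.5 concern one block, with $N/n\to\tau$. They are proved along arbitrary sequences of drifts and deterministic starting points, and so hold uniformly. Constants may depend on $\tau$ and $A$. We realize the errors as $u_t=\sqrt n(B_{t/n}-B_{(t-1)/n})$ and let $\mathcal F_t$ be generated by $B$ up to time $t/n$.

Let $\zeta$ be the minimum of $N$ and the first $t$ at which either $|X_t-X_0|>A\sqrt n$ or some cell contains more than $A\sqrt n$ of $X_1,\dots,X_t$. Let $J$ be the union of the $O(\sqrt n)$ cells meeting $[X_0-A\sqrt n,X_0+A\sqrt n]$. In the estimates below, sums over time are stopped at $\zeta$ and $\psi$ is set to zero off $J$. This changes nothing on $\Omega_A$.

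Put $Y_t=X_t+\Delta(X_t)$. The density of $X_t$ given $\mathcal F_{t-1}$ is $p_t=\varphi(\cdot-Y_{t-1})$. Define
$$\ell=\sum_{t=1}^\zeta p_t,\qquad w_j=\int_{I_j}|\ell'|.$$
The definition of $\zeta$ gives the deterministic bound

$$\sum_{t\le\zeta}\sup_{I_j}(p_t+|p_t'|)\le C\sqrt n.\tag{A.3}$$

Consequently, for $\mathcal F_{t-1}$-measurable functions $f_t\ge0$,

$$E\sum_{t\le\zeta}f_t(X_t)\le C\sqrt n\sum_jE\max_t\int_{I_j}f_t.\tag{A.4}$$

Writing $p_t(x)=p_t(j)+\int_j^xp_t'$ on $I_j$ gives, for random functions $f_t$ of either sign,

$$E\sum_{t\le\zeta}\Big|\int_Jp_tf_t\Big|\le Cn\sup_IE\max_t\Big|\int_If_t\Big|,\tag{A.5}$$

where $I$ ranges over subintervals of cells in $J$. We also use the standard fact that an increasing process from zero, whose jumps and compensator are bounded by $a$, has $p$th moment at most $C_pa^p$.

LEMMA A.2. (i) *Let $\Delta\in\mathcal D\cup\{0\}$, $d\ge1$ and $|y-z|\le d$. With $N_j(\zeta)$ denoting the counts at time $\zeta$,*
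$$\|\ell'(y)\|_4+\|N_j(\zeta)-\ell(j)\|_4\le Cn^{1/4},\qquad\|\ell(y)-\ell(z)\|_4\le C(n^{1/4}d^{1/2}+\rho\sqrt n\,d).$$
*The same bounds hold with $\zeta$ replaced by any smaller stopping time.*

(ii) *If $\Delta\in\mathcal D_0\cup\{0\}$, then*
$$\max_{t\le N+1}\Big|\frac{X_t-X_0}{\sqrt n}-B_{t/n}\Big|+\max_j\Big|\frac{N_j}{\sqrt n}-\mathcal L\Big(\tau,\frac{j-X_0}{\sqrt n}\Big)\Big|\to_P0.$$
*Moreover $Q=8\mathcal H_\tau+o_P(1)$, and $A\limsup P(\Omega_A^c)\to0$ as $A\to\infty$.*

PROOF. (i) Let $g$ be an even function whose second derivative has Fourier transform $\omega^2/(e^{\omega^2/2}-1)$. Then $g''$ is a Schwartz function. We have $\varphi*g-g=\varphi$, because both sides have the same second derivative and vanish at infinity.

Take $y\le z$ and $f=g(\cdot-y)-g(\cdot-z)$. The Doob decomposition of $f(Y_t)$ reads

$$\ell(y)-\ell(z)=f(Y_\zeta)-f(Y_0)-\mathcal M-\int\ell(x)\,[f(x+\Delta(x))-f(x)]\,dx,\tag{A.6}$$

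with $\mathcal M$ a stopped martingale. Here $|f|\le Cd$ and $|f'(x)|\le C(1+\operatorname{dist}(x,[y,z]))^{-2}$. Thus
$$|f(Y_t)-f(Y_{t-1})|\le C(1+|u_t|)^3(1+\operatorname{dist}(X_{t-1},[y,z]))^{-2}.$$
The conditional second and fourth moments of the increments of $\mathcal M$ therefore sum to at most $C\sqrt n\,d$. Rosenthal's inequality gives $\|\mathcal M\|_4\le Cn^{1/4}d^{1/2}$. By (A.3), the integral in (A.6) is at most $C\rho\sqrt n\,d$ in absolute value. Since $\rho\sqrt n\to\infty$, this proves the second bound.

The choice $f=-g'(\cdot-y)$ gives in the same way $\|\ell'(y)\|_4\le C(n^{1/4}+\rho\sqrt n)\le Cn^{1/4}$. Finally, $N_j(\zeta)-\int_{I_j}\ell$ is a martingale with bounded jumps and predictable quadratic variation at most $C\sqrt n$. None of these arguments changes for a smaller stopping time.

(ii) Write $\Delta=V'+\bar\Delta$, where $\bar\Delta$ is the cell average and $V$ vanishes at the integers. Then $|V|\le K\rho$ and $|\bar\Delta|\le\eta$. By Taylor's formula and integration by parts, the integral in (A.6) equals
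$$-\int V(\ell'f'+\ell f'')+O(\eta\sqrt n\,d+\rho^2\sqrt n).$$
Its $L^4$ norm is at most $C(d+n^{1/4})$. Using the bound on $\ell'$ when $|y-z|<1$, we obtain for all $y,z$
$$\|\ell(y)-\ell(z)\|_4\le C(n^{1/4}|y-z|^{1/2}+|y-z|).$$
Kolmogorov's criterion shows that $\tilde\ell(y)=n^{-1/2}\ell(X_0+\sqrt ny)$ is tight for locally uniform convergence.

The sum $\sum_{t=1}^\zeta\Delta(X_t)$ is a martingale of variance $O(n\rho^2)$ plus $\int\ell\Delta=-\int V\ell'+O(n\eta)$. Now $E\int_J|\ell'|\le Cn^{3/4}$, and Gaussian decay gives $\int_{J^c}|\ell'|\le C\sqrt n$. The $L^1$ norm of the sum is therefore $O(\rho n^{3/4}+n\eta)=o(\sqrt n)$. The same holds if we also stop when the sum first exceeds $\delta\sqrt n$ in absolute value. This proves the path approximation up to time $\zeta$.

It follows that $\tilde\ell-\mathcal L(\zeta/n,\cdot)$ tends to zero in probability when integrated against a bounded Lipschitz function. By tightness it tends to zero locally uniformly. Part (i) gives $\max_{I_j\subset J}|N_j(\zeta)-\ell(j)|=O_P(n^{3/8})$. Hence
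$$\limsup P(\Omega_A^c)\le P\Big(\max_{t\le\tau}|B_t|\vee\max_x\mathcal L(\tau,x)\ge A\Big).$$
This is $o(1/A)$, since both maxima are integrable. Letting $A\to\infty$ removes the stopping. The statement on $Q$ follows from $\beta n^{3/2}=16$. □

LEMMA A.3. *For either kernel and $\Delta\in\mathcal D\cup\{0\}$, we have $\langle M^0\rangle=Q+o_P(1)$ on $\Omega_A$. If $\Delta\in\mathcal D_0\cup\{0\}$, then $M^0\to_D\sqrt{8\mathcal H_\tau}\,\mathcal N$ jointly with $B$ and its local time.*

PROOF. Put $Z_t=\sum_{r=1}^{t\wedge\zeta}u_{r+1}\psi(X_r)$ and $U_t(x)=Z_t\cdot\psi(x)$. Then $U_{t-2}$ is $\mathcal F_{t-1}$-measurable, and
$$M^0=\sum_tu_{t+1}U_{t-1}(X_t),\qquad\langle M^0\rangle=\sum_tU_{t-1}(X_t)^2.$$
The jumps and the compensator of $\sum_r\Gamma(x,X_r)^2$ are at most $C/n$. The Burkholder–Davis–Gundy inequality gives

$$E\max_tU_t(x)^4\le Cn^{-2}.\tag{A.7}$$

For $2\le t\le\zeta$ we have $U_{t-1}(X_t)-U_{t-2}(X_t)=u_t\Gamma(X_{t-1},X_t)$. Since $u^2\varphi(u)$ is bounded, (A.2) shows that the squares of these differences have expected sum $O(n^{-1/2})$. We may thus work with $U_{t-2}(X_t)$. By (A.4) and (A.7), the martingale $\sum_t[U_{t-2}(X_t)^2-\int p_tU_{t-2}^2]$ has variance $O(1/n)$.

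Next let
$$R_t(x)=U_t(x)^2-\sum_{r\le t\wedge\zeta}\int p_r(y)\Gamma(x,y)^2dy.$$
For an interval $I\subset I_j$ put $k_I(y)=\int_I\Gamma(x,y)^2dx\le Cn^{-3/2}1_{I_j}(y)$. Then $\int_IR_t$ is the sum of three martingales, with increments
$$2u_{r+1}(\Gamma1_IU_{r-1})(X_r),\qquad(u_{r+1}^2-1)k_I(X_r),\qquad k_I(X_r)-\int p_rk_I.$$
The last two have variance $O(n^{-5/2})$. In the first, replacing $U_{r-1}$ by $U_{r-2}$ changes $(\Gamma1_IU_{r-1})(X_r)$ by at most $C|u_r|n^{-3/2}1_{I_j}(X_{r-1})$. This contributes $O(n^{-5/2})$ to the variance. The remaining contribution is $O(\sqrt n\,\kappa^2/n)$, by (A.4) and (A.7).

Doob's inequality and (A.1) now give $E\max_t(\int_IR_t)^2\le Chn^{-2}$. By (A.5), $\sum_t\int p_tR_{t-2}=O_P(h^{1/2})$. Therefore
$$\begin{aligned}\langle M^0\rangle&=\sum_{t\le\zeta}\sum_{r\le t-2}\iint p_t(x)p_r(y)\Gamma(x,y)^2\,dx\,dy+o_P(1)\\&=\frac12\iint\ell(x)\ell(y)\Gamma(x,y)^2\,dx\,dy+o_P(1),\end{aligned}$$
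since the terms with $|r-t|\le1$ total $O(n\beta)$. By Lemma A.2(i), replacing $\ell$ by $N_j(\zeta)$ on each $I_j$ costs $O_P(n^{-1/4})$. The first assertion follows from $\sum v_k^2\sim\beta$.

Regard $M^0$ as a stochastic integral with respect to $B$. At grid times, its covariation with $B$ is $n^{-1/2}\sum_{t\le i}U_{t-1}(X_t)$. Replace $U_{t-1}$ by $U_{t-2}$ at a cost of $o_P(1)$. The martingale part of the resulting sum is $O_P(1)$ uniformly in $i$. Since $E\max_t(\int_IU_t)^2\le C\sqrt n\,\kappa^2$, (A.5) bounds its compensator by $O_P(n^{5/4}\kappa)=O_P(\sqrt{nh})$. The covariation thus tends to zero uniformly.

For $\Delta\in\mathcal D_0\cup\{0\}$, remove the stopping by Lemma A.2(ii), and continue $M^0$ after the block by an independent Brownian motion. The asymptotic Knight theorem [Revuz and Yor (1999), Theorem XIII.2.3] states that continuous local martingales with asymptotically vanishing covariation have asymptotically independent time-changed Brownian motions. Together with $\langle M^0\rangle=8\mathcal H_\tau+o_P(1)$, it proves the second assertion. □

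LEMMA A.4. *Use the test kernel, let $\Delta\in\mathcal D$ and put $\theta_{jk}=\int_{I_j}\Delta\,e_k(\cdot-j)$. On $\Omega_A$,*
$$M=M^0+\frac12\sum_jN_j^2\sum_kv_k\theta_{jk}^2+o_P(1)\ge M^0+Q+o_P(1).$$

PROOF. The inequality follows from
$$\sum_kv_k\theta_{jk}^2\ge\kappa\big(\|\Delta\|_{I_j}^2-h^{2s}\|\Delta^{(s)}\|_{I_j}^2\big)\ge\kappa(\rho^2-h^{2s}L^2)=\beta.$$
Let $Z=Z_\zeta$ and $D=\sum_t\Delta(X_t)\psi(X_t)$. Write $D=\bar D+\hat D$, where $\bar D=\int\ell\Delta\psi$ and $\hat D$ is the terminal value of a martingale $\hat D_t$. Expanding the square gives
$$M-M^0=Z\cdot D+\tfrac12|D|^2-\sum_t\big[u_{t+1}\Delta(X_t)+\tfrac12\Delta(X_t)^2\big]|\psi(X_t)|^2.$$
The last sum is $O_P(\rho^3\sqrt n+\rho^4n)=o_P(1)$.

We have $E|\hat D|^2\le Cn\rho^4=C\varepsilon^2$ and $|\bar D|^2\le C\kappa\rho^2n^{3/2}\le C$. By Lemma A.2(i), replacing $\ell$ by $N_j(\zeta)$ on each $I_j$ changes $\bar D$ by a vector of mean square $O(\kappa\rho^2n)=o(1)$. Hence $\frac12|D|^2$ gives the main term, and it remains to show that $Z\cdot D=o_P(1)$.

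With $\delta\hat D_t=\hat D_t-\hat D_{t-1}$,
$$Z\cdot\hat D=\sum_tu_{t+1}\psi(X_t)\cdot\hat D_t+\sum_tZ_{t-2}\cdot\delta\hat D_t+\sum_{t\ge2}u_t\psi(X_{t-1})\cdot\delta\hat D_t.$$
Each cell is visited $O(\sqrt n)$ times. Doob's inequality in each cell thus bounds the variance of the first sum by $C\rho^2\sqrt n\,E|\hat D|^2=O(\varepsilon^3)$. The second has variance at most $E\sum_t\Delta(X_t)^2U_{t-2}(X_t)^2=O(\rho^2)$, by (A.4) and (A.7). Each term of the third has $L^1$ norm at most $C\sup_x\int|\Delta(y)\Gamma(x,y)|\,dy\le C\rho n^{-3/4}$, so that sum is $O_P(\varepsilon^{1/2})$.

In $Z\cdot\bar D=\int_J\ell\Delta U_\zeta$, the factor $\ell$ depends on the errors that form $U_\zeta$. We use its spatial regularity. For any interval $I\subset J$, (A.4) gives
$$\Big\|\int_I\Delta U_\zeta\Big\|_2=\Big\|\sum_tu_{t+1}(\Gamma1_I\Delta)(X_t)\Big\|_2\le Cn^{1/4}\kappa\rho\,(1+|I|)^{1/2}.$$
Divide $J$ into $O(\sqrt n/d)$ intervals of at most $d=\lceil(hn)^{1/4}\rceil$ cells. If $I_j$ lies in the interval with left endpoint $y$, write
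$$\ell(x)=\ell(y)+[\ell(j)-\ell(y)]+\int_j^x\ell',\qquad x\in I_j.$$
Use (A.3) for the first term, and Lemma A.2(i) with the Cauchy–Schwarz inequality for the others. By (A.1),
$$E|Z\cdot\bar D|\le C\kappa\rho n^{1/4}\big(nd^{-1/2}+n^{3/4}d^{1/2}+\rho nd\big)\le C(h^{1/8}+h^{3/8}+h^{1/4})\to0.\qquad\square$$

LEMMA A.5. *Use the prior kernel, let $\Delta=0$ and fix $\mu\ge0$. Put $Z=\sum_{t=1}^Nu_{t+1}\psi(X_t)$ and*
$$\tilde Z=\sum_{t=0}^N\Big(\xi_{t+1}-\frac\mu{\sqrt n}\Big)\psi(X_t),\qquad\tilde G=\sum_{t=0}^N\psi(X_t)\psi(X_t)^\top,$$
$$\tilde S=\tfrac12\big(|\tilde Z|^2-\operatorname{tr}\tilde G\big)-\tfrac1{12}\sum_{j,k}\tilde Z_{jk}^4.$$
*Then*:

(i) $|Z|=O_P(\rho\sqrt n)$ *and* $|\tilde Z-Z|=O_P(\rho)$;

(ii) $\|\tilde G-\operatorname{diag}(v_kN_j)\|_{\rm op}=o_P(\kappa\sqrt n)$;

(iii) $\sum_j\big|\sum_k\tilde Z_{jk}^4-3\beta N_j^2\big|=o_P(1)$;

(iv) $\tilde S=M^0-Q/2+o_P(1)$.

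PROOF. By Lemma A.2(ii), we may stop at $\zeta$.

(i) Clearly $E|Z|^2\le Cn\rho^2$. The martingale part of $\sum_{t\ge1}\psi(X_t)$ obeys the same bound. Since $\int e_k=0$, its compensator satisfies $|\int\ell\psi|^2\le C\kappa\sum_{I_j\subset J}w_j^2=O_P(\kappa n)$. The term $t=0$ in $\tilde Z$ is $O_P(\rho)$. These bounds give (i).

(ii) Put $\sigma^2=\kappa\sqrt n$, so that $\rho^2/\sigma^2\asymp\varepsilon^2$. The matrix $G(t)=\sum_{r=1}^{t\wedge\zeta}\psi(X_r)\psi(X_r)^\top$ is block diagonal over cells. In each cell, its martingale part has dimension $O(1/h)$, increments of norm at most $R=C\rho^2$, and predictable quadratic variation of norm at most $R'=C\rho^2\sigma^2$.

The matrix Freedman inequality [Tropp (2011)] bounds the probability that the norm of this martingale ever exceeds $x$ by twice the dimension times $\exp\{-x^2/(2R'+2Rx/3)\}$. For $x=\sqrt\varepsilon\sigma^2$ this is at most $Ch^{-1}e^{-1/(C\varepsilon)}$, which remains negligible after summing over the cells of $J$.

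The terminal compensator in cell $j$ differs from $\ell(j)\operatorname{diag}(v_k)$ by at most $C\kappa w_j$ in norm. Both $\max_jw_j$ and $\max_j|N_j(\zeta)-\ell(j)|$, taken over $J$, are $O_P(n^{3/8})$. The term $t=0$ has norm $O(\rho^2)$. This proves (ii).

Lemma A.2(i) also applies at the first time the running value of $w_j$ exceeds $\delta\sqrt n$. Hence, uniformly over distinct coordinates $a=(j,k)$ and $a'=(j,k')$,

$$\max_t|G_{aa'}(t)|=o_P(\sigma^2).\tag{A.8}$$

(iii) Interpolate $Z_a$ as a stochastic integral, so that $G_{aa'}=\langle Z_a,Z_{a'}\rangle$. The jumps and compensator of the discrete process $G_{aa}$ are at most $C\sigma^2$. All moments of $G_{aa}/\sigma^2$ and $\max|Z_a|/\sigma$ are therefore bounded, and (A.8) holds in every $L^p$.

Let $\Pi_i^a$ be the Hermite martingales of $Z_a$. They satisfy $d\Pi_i^a=i\Pi_{i-1}^a\,dZ_a$, and
$$\Pi_2^a=Z_a^2-G_{aa},\qquad\Pi_4^a=Z_a^4-6Z_a^2G_{aa}+3G_{aa}^2,\qquad Z_a^4-3G_{aa}^2=\Pi_4^a+6G_{aa}\Pi_2^a.$$
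For $i=2,4$ we have $E\Pi_i^a\Pi_i^{a'}=i^2E\int\Pi_{i-1}^a\Pi_{i-1}^{a'}\,dG_{aa'}$. The integrand is a semimartingale whose supremum and whose drift's total variation are $O(\sigma^{2i-2})$ in every $L^p$. Integration by parts and (A.8) give $E\Pi_i^a\Pi_i^{a'}=o(\sigma^{2i})$ for $a\ne a'$. For $a=a'$ the expectation is $O(\sigma^{2i})$. Thus, uniformly in $j$,
$$\Big\|\sum_k\Pi_4^{jk}\Big\|_2+\sqrt n\,\Big\|\sum_kv_k\Pi_2^{jk}\Big\|_2=o(\sigma^4/h)=o(n^{-1/2}).$$
In the identity for $Z_a^4$, replace the explicit factors $G_{aa}$ by $v_kN_j$. By (ii), the absolute errors sum to $o_P(\sigma^4\sqrt n/h)=o_P(1)$. Summing the last display over the cells of $J$ proves (iii) for $Z$, and (i) transfers it to $\tilde Z$.

(iv) We have $|Z|^2-\operatorname{tr}G=2M^0+\sum_t(u_{t+1}^2-1)|\psi(X_t)|^2=2M^0+O_P(\varepsilon)$. Also $|\tilde Z|^2-|Z|^2=O_P(\varepsilon)$ by (i). Now apply (iii). □

For the next lemma let $b_\lambda=q_\lambda^{1/3}/(2a^*)$. Let $\mathcal E_\tau(a)$ be the event that $B_\tau\ge0$, that $B$ stays in $[-a,B_\tau+a]$ up to time $\tau$, and that $\mathcal L(\tau,x)\le a$ whenever $x$ is within distance $a$ of $0$ or $B_\tau$.

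LEMMA A.6. *For $0<\lambda<1$ and $\delta>0$,*
$$\liminf_{\tau\to\infty}\tau^{-1}\log P\big(\mathcal E_\tau(1),\ B_\tau>b_\lambda\tau,\ \Sigma_\tau>(c_\lambda-\delta)\tau\big)\ge-r(\lambda)-\delta.$$

PROOF. For every $a>0$, the quantity $e^{a^*\tau}E[e^{-\mathcal H_\tau};\mathcal E_\tau(a)]$ has a positive finite limit. This is the case $\mu=0$ of van der Hofstad, den Hollander and König (2003a), Proposition 4.1 in the arXiv version. Brownian scaling gives
$$\tau^{-1}\log E[e^{\lambda'\Sigma_\tau};\mathcal E_\tau(1)]\to-F(\lambda'),\qquad0<\lambda'<1.$$
On $\mathcal E_\tau(1)\cap\{B_\tau\le b_\lambda\tau\}$, the Cauchy–Schwarz inequality gives $\mathcal H_\tau\ge\tau^2/(b_\lambda\tau+2)$. Since $q_\lambda/b_\lambda=2F(\lambda)$, the limit is unchanged for $\lambda'$ near $\lambda$ if we also require $B_\tau>b_\lambda\tau$.

Restrict $P$ to this smaller event, weight it by $e^{\lambda\Sigma_\tau}$ and normalize. By Markov's inequality and the differentiability of $F$, we have $\Sigma_\tau/\tau\to c_\lambda$ in probability under the resulting law. Removing the weight on $\{|\Sigma_\tau/\tau-c_\lambda|<\delta\}$ gives the lower bound $-F(\lambda)-\lambda(c_\lambda+\delta)$. □

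Finally, take independent symmetric signs $\omega=(\omega_{jk})$ and use the prior kernel to define
$$\Delta_\omega=\mu/\sqrt n+\omega\cdot\psi.$$
The $e_k$ are orthogonal, have mean zero and have orthogonal $s$th derivatives. Since $1/n=o(\rho^2)$, Lemma A.1 shows that for small $\rho$ every $\Delta_\omega$ lies in $\mathcal D$, and in $\mathcal D_0$ if $\mu=0$. Let $\Lambda_T$ be the average over $\omega$ of $dP_{\Delta_\omega}/dP_0$ for $T$ observations.

LEMMA A.7. (i) *If $\mu=0$ and $T=N+1\sim\tau n$, then under $H_0$ we have $\log\Lambda_T\ge\tilde S+o_P(1)$ and $\tilde S\to_D\Sigma_\tau$.*

(ii) *Let $T/n\to\infty$, $\mu\ge0$, $0<\lambda<1$ and $\delta>0$. For small $\rho$, every test satisfies*
$$\alpha(\Psi)\ge e^{-(r(\lambda)+\delta)T/n}\quad\text{or}\quad\sup_\omega E_{\Delta_\omega}(1-\Psi)\ge e^{-(r(1-\lambda)-\mu b_\lambda+\mu^2/2+\delta)T/n}.$$

PROOF. Form $\tilde Z$, $\tilde G$ and $\tilde S$ from the whole sample, and let $\tilde G^\circ$ be the off-diagonal part of $\tilde G$. The Gaussian likelihood gives
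$$\log\Lambda_T=\frac{\mu X_T}{\sqrt n}-\frac{\mu^2T}{2n}+\log E_\omega\exp\big(\omega\cdot\tilde Z-\tfrac12\omega^\top\tilde G\omega\big).$$
Tilt the signs by $e^{\omega\cdot\tilde Z}$. They remain independent, with means $\tanh\tilde Z_a$. Jensen's inequality, together with $|\tanh z|\le|z|$ and $\log\cosh z\ge z^2/2-z^4/12$, gives for every path and every $T$

$$\log\Lambda_T\ge\frac{\mu X_T}{\sqrt n}-\frac{\mu^2T}{2n}+\tilde S-\tfrac12\|\tilde G^\circ\|_{\rm op}|\tilde Z|^2.\tag{A.9}$$

Part (i) follows from (A.1) and Lemmas A.2, A.3 and A.5.

For (ii), fix a large $\tau$ with $b_\lambda\tau>3$. Put $N=\lfloor\tau n\rfloor$ and $m=\lceil T/(N+1)\rceil$. Additional observations can only help a test, so we may assume $T=m(N+1)$. We work under $H_0$.

Let $x_i=X_{i(N+1)}$, and mark the quantities of block $i$ by a superscript. Let $O_i$ be the set of cells meeting $[x_i-\sqrt n,x_i+\sqrt n]$. Let $z_i$ be the restriction of $\tilde Z^{(i)}$ to those cells, with $z_0=0$. Call block $i$ *good* if:

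(a) $x_i-x_{i-1}>b_\lambda\tau\sqrt n$, and the block stays in $(x_{i-1}-\sqrt n,\,x_i+\sqrt n)$;

(b) $N_j^{(i)}<2\sqrt n$ on $O_{i-1}$, and the sums of $(\tilde Z_{jk}^{(i)})^4$ over $O_{i-1}$ and over $O_i$ are each less than $100$;

(c) $\tilde S^{(i)}>(c_\lambda-\delta)\tau$;

(d) $\|\tilde G^{(i)\circ}\|_{\rm op}\le\delta_\rho\kappa\sqrt n$ and $|\tilde Z^{(i)}|^2\le(\delta_\rho\kappa\sqrt n)^{-1}$;

(e) $z_{i-1}\cdot\tilde Z^{(i)}>-\delta\tau$.

By Lemma A.5, we can choose $\delta_\rho\to0$ so slowly that (d) has probability tending to one, uniformly in the starting point.

Condition on a past in which all blocks are good. On the event in Lemma A.6, the limits of the fourth-power sums in (b) are at most $3\beta n^{3/2}\cdot2=96$. The bounds on the range of $B$ are almost surely strict. Lemmas A.2, A.3, A.5 and A.6 and the portmanteau theorem therefore show that (a)–(d) have conditional probability at least $e^{-(r(\lambda)+2\delta)\tau}-o(1)$.

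Condition (b) for the preceding block and the Cauchy–Schwarz inequality give
$$|z_{i-1}|^2\le C(\sqrt n/h)^{1/2}\asymp(\kappa\sqrt n)^{-1},$$
with constants independent of $\tau$. By Lemma A.5(i), $z_{i-1}\cdot\tilde Z^{(i)}$ differs by $O_P(\varepsilon)$ from the stochastic integral $z_{i-1}\cdot Z^{(i)}$. On (b), Lemma A.5(ii) bounds the quadratic variation of this integral by $C_1+o_P(1)$, with $C_1$ independent of $\tau$. The probability that (b) holds and (e) fails is thus at most $e^{-\delta^2\tau^2/(2C_1)}+o(1)$.

All these bounds are uniform in the past. For large fixed $\tau$ and small $\rho$, the event $\mathcal G$ that every block is good consequently satisfies

$$P_0(\mathcal G)\ge e^{-(r(\lambda)+3\delta)\tau m}.\tag{A.10}$$

On $\mathcal G$, only consecutive blocks share cells, and blocks $i$ and $i+1$ share only cells in $O_i$. Hence
$$|\tilde Z|^2=\sum_i|\tilde Z^{(i)}|^2+2\sum_iz_{i-1}\cdot\tilde Z^{(i)},\qquad\sum_a\tilde Z_a^4\le\sum_i\sum_a(\tilde Z_a^{(i)})^4+1400m,$$
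where we used (b) and $(x+y)^4\le8(x^4+y^4)$. Also
$$\|\tilde G^\circ\|_{\rm op}\le2\delta_\rho\kappa\sqrt n,\qquad|\tilde Z|^2\le2\sum_i|\tilde Z^{(i)}|^2,$$
so the last term of (A.9) is at least $-2m$. Taking $\tau\ge120/\delta$, we conclude that on $\mathcal G$

$$\log\Lambda_T\ge(c_\lambda+\mu b_\lambda-\mu^2/2-3\delta)\tau m.\tag{A.11}$$

If $\alpha(\Psi)<P_0(\mathcal G)/2$, then
$$\sup_\omega E_{\Delta_\omega}(1-\Psi)\ge E_0[\Lambda_T(1-\Psi);\mathcal G]\ge\tfrac12P_0(\mathcal G)\inf_{\mathcal G}\Lambda_T.$$
Since $\tau m\sim T/n$, $r(\lambda)-c_\lambda=r(1-\lambda)$ and $\delta$ is arbitrary, (A.10) and (A.11) prove (ii). □
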